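\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lst}{\leq_{\rm st}}

\begin{document}

\title{Worst-case stochastic dominance under conditional moment information, with application to dynamic portfolio optimization for nonconvex law invariant criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worst-case risk measure evaluates a position under the least favorable distribution compatible with the available information. In a single period, when the information consists of two moments, this is known to reduce law invariant risk measures to a mean-standard deviation formula. Over several periods an investor can trade so as to reshape the distribution of terminal wealth, and nonconvex criteria such as Value-at-Risk reward doing so. We show that this possibility disappears when only conditional means and covariances are specified. For every continuous strategy, however nonlinear, and every prescribed distributional shape, there is a compatible model in which the terminal gain is first-order stochastically dominated by a mean-variance efficient payoff of that shape. This solves the multi-period robust mean-risk problem in closed form for every monotone, translation invariant, positively homogeneous and law invariant risk measure, convex or not, and one explicit strategy is optimal for all of them whenever the problem is bounded. It also reduces multi-period robust utility maximization, without concavity, to a static problem in one parameter. The proof is topological, and we show that the formula fails for discontinuous strategies.
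\end{abstract}

\section{Introduction}

An investor who rebalances a portfolio controls much more than the mean and variance of the final outcome. By reacting to past returns she can cut off one tail, fatten the other, or move losses into events that her risk measure does not see. For this reason dynamic portfolio choice under a fully specified model is very sensitive to the criterion. Basak and Shapiro (2001) \cite{BS} showed that a limit on Value-at-Risk (VaR) leads to larger losses beyond the VaR level, and He et al. (2015) \cite{HJZ} found that mean-risk problems based on weighted VaR are often ill-posed. Such strategies rely on detailed knowledge of the return distribution. What is usually estimated in practice is only a conditional mean and a conditional covariance.

In a single period, decision making with two moments is well understood. El Ghaoui et al. (2003) \cite{EOO} obtained the worst-case VaR in closed form, and the same expression holds for Conditional Value-at-Risk (CVaR), see Chen et al. (2011) \cite{CHZ}. Li (2018) \cite{Li} showed that every law invariant coherent risk measure has a worst case of the form $\mu+\kappa\sigma$, and is therefore equivalent to a worst-case VaR and a worst-case CVaR at a suitable level. Convexity has since been removed \cite{CLM,NSFK,PWW}, and more general criteria and information have been treated \cite{GLWZ,LPST}. The passage to portfolios rests on the projection property of Popescu (2007) \cite{Pop}: the return of a fixed portfolio can have any distribution with the right mean and variance.

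Much less is known over several periods. Liu and Chen (2018) \cite{LC} assemble a multi-period criterion from one-period worst cases, and Van Parys et al. (2016) \cite{VKGM} handle worst-case CVaR constraints within the class of affine policies. Optimality among all policies has been proved for expected quadratic costs \cite{NKLF,TIKK}, by means of convex duality. Neither the projection property nor duality seems adequate for a general law invariant criterion of terminal wealth. Under a nonlinear strategy even the mean and variance of terminal wealth vary with the model, and for a criterion such as VaR there is no convexity to work with.

We ask whether the equivalence found by Li survives dynamic trading. The answer follows from a statement that involves no risk measure. Let $\theta_t$ be the best conditional Sharpe ratio in period $t$, and let
\[
1+\Theta^2=\prod_{t=1}^T(1+\theta_t^2),
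\]
so that $\Theta$ is the slope of the multi-period mean-variance frontier of Li and Ng (2000) \cite{LN}. Our main result, Theorem \ref{thm:dom}, implies that for every continuous strategy satisfying a growth bound and \emph{every} random variable $Y$ with mean zero and variance one, there are a compatible model and a number $s\geq0$ such that
\[
\text{terminal gain}\ \lst\ s(\Theta+Y),
\]
where $\lst$ is first-order stochastic dominance. The investor influences the scale $s$, but the adversary chooses the shape $Y$. It follows that the least worst-case risk at which an expected gain $g$ can be guaranteed is
\[
g\left(\frac{\kappa}{\Theta}-1\right)\quad\text{if }\kappa\geq\Theta,\qquad -\infty\quad\text{if }\kappa<\Theta,
\]
where $\kappa$ is the one-period coefficient of the risk measure. No convexity is needed, and cone constraints and uncertain moments are allowed.

Several ingredients are borrowed. The optimal strategy is that of \cite{LN}, stopped once its target is exceeded, in the spirit of Cui et al. (2012) \cite{CLWZ}. Attaching an initial wealth to a distribution goes back to Dybvig (1988) \cite{Dyb}, and splitting a distribution into conditional distributions is the device of Aumann and Maschler (1995) \cite{AM}. The dominance theorem and the separation argument that proves it are, to our knowledge, new.

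Section 2 proves the dominance theorem. Section 3 applies it to robust portfolio optimization and gives two examples that mark its limits.

\section{Analytical Results}

We write $X\lst X'$ if $\mathbb{P}(X>x)\leq\mathbb{P}(X'>x)$ for all $x$, and we use the same notation for distributions. The mean and standard deviation of a distribution $p$ are $m(p)$ and $\sd(p)$. We start with the class of risk measures to be covered.

\begin{defn}
(Homogeneous law invariant risk measure) A function $\rho$ of the distribution of a square integrable loss, with values in $[-\infty,\infty]$ and $\rho(0)=0$, is a homogeneous law invariant risk measure if

1) $\rho(Z)\leq\rho(Z')$ whenever $Z\lst Z'$;

2) $\rho(a+bZ)=a+b\rho(Z)$ for $a\in\R$ and $b>0$.\\
Its coefficient is $\kappa:=\sup\{\rho(Y)\;|\;\E[Y]=0,\ \E[Y^2]\leq1\}$, which we assume to be finite.
\end{defn}

For VaR and CVaR with tail probability $\epsilon$ we have $\kappa^2=(1-\epsilon)/\epsilon$ \cite{CHZ,EOO}. For a supremum of spectral risk measures over a set $\Phi$ of bounded spectra, $\kappa^2=\sup_{\phi\in\Phi}\int_0^1\phi^2-1$ \cite{Li}. For nonconvex distortion risk measures, $\kappa$ is computed from the concave envelope of the distortion \cite{CLM,PWW}.

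Let $\mathcal{P}$ be the set of distributions of $(\xi_1,\dots,\xi_T)$, with $\xi_t\in\R^n$, such that
\begin{equation}\label{eq:P}
\E[\xi_t\,|\,\xi_1,\dots,\xi_{t-1}]=0,\qquad \E[\xi_t\xi_t^\top\,|\,\xi_1,\dots,\xi_{t-1}]\preceq I .
\end{equation}
We call its elements models. The case of equality in the second condition is discussed at the end of the section. We study a cumulative gain
\[
G=\sum_{t=1}^T\big(\alpha_t+\beta_t^\top\xi_t\big),
\]
where $\alpha_t\in\R$ and $\beta_t\in\R^n$ are functions of the history $h=(\xi_1,\dots,\xi_{t-1})$. For any finite sequence $h$ of vectors or numbers put $N(h):=\prod_j(1+|h_j|)$.

\begin{assumption}\label{as}
The functions $\alpha_t,\beta_t$ are continuous, and $|\alpha_t(h)|+|\beta_t(h)|\leq CN(h)$ for a constant $C$. There are continuous functions $\theta_t\geq0$ of $(\xi_1,\dots,\xi_{t-1})$ and a constant $\Theta\geq 0$ such that, along every path,
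\[
\alpha_t\leq\theta_t|\beta_t|\quad(t=1,\dots,T),\qquad \prod_{t=1}^T(1+\theta_t^2)\leq1+\Theta^2 .
\]
\end{assumption}

The growth bound makes $G$ bounded in $L^2$ over $\mathcal{P}$. No linearity, convexity or Markov structure is assumed. We shall compare $G$ with the distributions in the convex sets
\[
\mathcal{E}_s:=\{\nu\;|\;m(\nu)=\Theta s,\ \sd(\nu)\leq s\},\qquad s\geq0 .
\]

We first treat distributions on a fixed finite subset of $\R$. They form a simplex $\Delta$ whose vertices are the point masses. A \emph{splitting} of $\nu\in\Delta$ is a probability measure $\Lambda$ on $\Delta$ with $\int p\,\Lambda(dp)=\nu$. Means, variances and standard deviations under $\Lambda$ carry the subscript $\Lambda$, and the law of total variance reads
\begin{equation}\label{eq:tv}
\sd(\nu)^2=\Var_\Lambda(m)+\E_\Lambda[\sd^2].
\end{equation}
For $A\geq0$ let
\[
w_A(p):=m(p)-A\sd(p).
\]
This is the initial wealth from which $p$ lies on a mean-variance frontier of slope $A$. Two lemmas prepare the main result.

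\begin{lem}\label{lem:split}
Let $A,B,\theta\geq0$ satisfy $1+A^2=(1+\theta^2)(1+B^2)$. Every splitting $\Lambda$ of $\nu$ satisfies
\[
\E_\Lambda[w_B]-\theta\sd_\Lambda(w_B)\geq w_A(\nu).
\]
\end{lem}

\begin{proof}
Put $\bar s=\E_\Lambda[\sd]$ and $r^2=\Var_\Lambda(m)+\Var_\Lambda(\sd)$ with $r\geq 0$. By \eqref{eq:tv}, $\bar s^2+r^2=\sd(\nu)^2$. We have $\E_\Lambda[w_B]=m(\nu)-B\bar s$, and the triangle and Cauchy--Schwarz inequalities give $\sd_\Lambda(w_B)\leq\sqrt{1+B^2}\,r$. Since $B^2+\theta^2(1+B^2)=A^2$, another application of Cauchy--Schwarz gives $B\bar s+\theta\sqrt{1+B^2}\,r\leq A\sd(\nu)$.
\end{proof}

In the next lemma the adversary reveals a random variable $X$ gradually, and lets the gain move with the value of $w$ at the conditional distribution of $X$. Lemma \ref{lem:split} says that the drift of this process is at least the drift of the gain, provided that the two have the same conditional variance. The difficulty is to match the variances at all dates at once, since each choice changes the history on which later variances depend.

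\begin{lem}\label{lem:core}
For $t=1,\dots,T$ let $\sigma_t>0$ and $\theta_t\geq0$ be continuous functions of $h=(y_1,\dots,y_{t-1})\in\R^{t-1}$, with $\sigma_t(h)\leq C'N(h)$ and $\prod_t(1+\theta_t^2)\leq1+\Theta^2$. Define $C_T=0$ and $C_{t-1}=C'+2(1+\Theta)C_t$.

Every continuous path in $\Delta$ from a vertex to a point with $\sd>C_0$ contains a distribution $\nu$ with the following property. On some finite filtered probability space there are martingale differences $y_1,\dots,y_T$ with conditional variances equal to one, and a random variable $X$ with distribution $\nu$, such that
\[
\sum_{t=1}^T\sigma_t(\theta_t+y_t)\leq X-w_\Theta(\nu).
\]
\end{lem}

\begin{proof}
Define $\Theta_t\in[0,\Theta]$ by $(1+\Theta_t^2)\prod_{j\leq t}(1+\theta_j^2)=1+\Theta^2$. Then $\Theta_0=\Theta$, and $\Theta_t$ is a continuous function of $(y_1,\dots,y_{t-1})$. Call $(h,p)\in\R^t\times\Delta$ \emph{attainable} if, on some finite filtered probability space, the history $h$ can be continued by martingale differences $y_{t+1},\dots,y_T$ of conditional variance one so that
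\[
\sum_{j>t}\sigma_j(\theta_j+y_j)\leq X-w_{\Theta_t}(p)
\]
for some $X$ with distribution $p$. By backward induction we construct closed sets $L_t,H_t$ with union $\R^t\times\Delta$ such that

\smallskip
(a) $(h,p)\in L_t$ whenever $p$ is a vertex;

(b) $\sd(p)\leq C_tN(h)$ for all $(h,p)\in L_t$;

(c) every point of $L_t\cap H_t$ is attainable.
\smallskip

\noindent This suffices. The given path starts in $L_0$ by (a) and ends in $H_0$ by (b), so by connectedness it meets $L_0\cap H_0$, and (c) applies.

For $t=T$ let $L_T$ consist of the pairs $(h,p)$ with $p$ a vertex, and let $H_T$ be the whole space. Suppose now that $L_t,H_t$ have been constructed for some $t\geq1$. For $h\in\R^{t-1}$ write $\sigma=\sigma_t(h)$ and $w=w_{\Theta_t(h)}$. For $a\in\R$ and $p\in\Delta$ set
\[
y(p):=\frac{w(p)-a}{\sigma},
\]
which is jointly continuous in $(h,a,p)$. The closed sets
\[
L(h,a):=\{p\;|\;((h,y(p)),p)\in L_t\},\qquad H(h,a):=\{p\;|\;((h,y(p)),p)\in H_t\}
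\]
cover $\Delta$, and the first contains every vertex.

\emph{Step 1: a family of splittings.} If $\nu\in H(h,a)$, let $\mathcal{S}(h,a,\nu)$ be the set of splittings of $\nu$ supported on $L(h,a)\cap H(h,a)$. Otherwise let it consist of the trivial splitting $\delta_\nu$ alone. In both cases the set is convex and its elements are supported on $L(h,a)$.

It is also nonempty. If $\nu\in L(h,a)$, it contains $\delta_\nu$. If not, then for each vertex $e_i$ the segment from $\nu$ to $e_i$ contains, by connectedness, a point $p_i=\nu+r_i(e_i-\nu)$ of $L(h,a)\cap H(h,a)$ with $r_i>0$. Write $\nu=\sum_i\nu_ie_i$. Then $\sum_i(\nu_i/r_i)(p_i-\nu)=0$, so weights proportional to $\nu_i/r_i$ on the points $p_i$ form a splitting of $\nu$.

Finally, $\mathcal{S}$ has closed graph for weak convergence of splittings. Let $(h_k,a_k,\nu_k,\Lambda_k)\to(h,a,\nu,\Lambda)$ with $\Lambda_k\in\mathcal{S}(h_k,a_k,\nu_k)$. Suppose that $\nu_k\in H(h_k,a_k)$ along a subsequence. Then $\nu\in H(h,a)$. Every point of the support of $\Lambda$ is a limit of points of the supports of the $\Lambda_k$, so it lies in $L(h,a)\cap H(h,a)$. If there is no such subsequence, then $\Lambda=\delta_\nu$ and $\nu\in L(h,a)$. In both cases $\Lambda\in\mathcal{S}(h,a,\nu)$.

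\emph{Step 2: a variance bound.} We claim that
\begin{equation}\label{eq:bound}
\Lambda\in\mathcal{S}(h,a,\nu),\quad \E_\Lambda[(w-a)^2]\leq\sigma^2\quad\Longrightarrow\quad\sd(\nu)\leq C_{t-1}N(h).
\end{equation}
On the support of $\Lambda$, (b) gives $\sd(p)\leq C_tN(h)(1+|y(p)|)$. Since $\E_\Lambda[y^2]\leq1$, we get $\E_\Lambda[\sd^2]^{1/2}\leq2C_tN(h)$. From $m=w+\Theta_t\sd$ we then get $\sd_\Lambda(m)\leq\sigma+2\Theta C_tN(h)$. Inserting these two bounds in \eqref{eq:tv} proves the claim.

\emph{Step 3: a closed set of attainable points.} Let $W$ be the set of $(h,\nu)\in\R^{t-1}\times\Delta$ for which there are $a$ and $\Lambda\in\mathcal{S}(h,a,\nu)$ with
\begin{equation}\label{eq:match}
\E_\Lambda[w]=a,\qquad\E_\Lambda[(w-a)^2]=\sigma^2 .
\end{equation}
All values of $w$, for all $h$, lie in one compact interval $J$, and the probability measures on $\Delta$ form a compact set. Hence $W$ is closed by Step 1.

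Let $(h,\nu)\in W$. Since $\sigma>0$, the splitting in \eqref{eq:match} is not trivial, so it is supported on $L(h,a)\cap H(h,a)$. By Carath\'eodory's theorem we may take it finitely supported there, without changing the integrals of $p$, $w$ and $w^2$. Draw $p$ from $\Lambda$ and put $y_t=y(p)$, which has mean zero and variance one. Then continue with the variables supplied by (c) for $((h,y(p)),p)$. The resulting $X$ has distribution $\nu$, and
\[
\sum_{j\geq t}\sigma_j(\theta_j+y_j)\leq\big(\theta_t\sigma+w(p)-a\big)+\big(X-w(p)\big)=X-(a-\theta_t\sigma)\leq X-w_{\Theta_{t-1}}(\nu),
\]
where the last inequality is Lemma \ref{lem:split}. Thus every point of $W$ is attainable.

\emph{Step 4: separation.} Let $(h_\lambda,\nu_\lambda)$, $\lambda\in[0,1]$, be a continuous path in $\R^{t-1}\times\Delta$ such that $\nu_0$ is a vertex and $\sd(\nu_1)>C_{t-1}N(h_1)$. We show that it meets $W$. On the rectangle $Q=[0,1]\times J$ define
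\[
F(\lambda,a):=\Big\{\big(\sigma^2-\E_\Lambda[(w-a)^2],\ \E_\Lambda[w]-a\big)\;\Big|\;\Lambda\in\mathcal{S}(h_\lambda,a,\nu_\lambda)\Big\},
\]
with $\sigma$ and $w$ evaluated at $h_\lambda$. By Step 1 and compactness, $F$ has closed graph and nonempty convex values, all contained in a closed disc $B$. Apply Kakutani's theorem \cite{Kak} on $Q\times B$ to the map $(x,v)\mapsto\{\mathrm{proj}_Q(x+v)\}\times F(x)$. It yields $(\lambda,a)\in Q$ and $(v_1,v_2)\in F(\lambda,a)$, arising from some $\Lambda$, such that
\[
v_1(\lambda'-\lambda)+v_2(a'-a)\leq0\qquad\text{for all }(\lambda',a')\in Q .
\]
Taking $\lambda'=\lambda$ and $a'=\E_\Lambda[w]$ gives $v_2=0$. If $\lambda=0$, the inequality requires $v_1\leq0$. But a vertex has only the trivial splitting, so $v_2=0$ forces $v_1=\sigma^2>0$. If $\lambda=1$, the inequality requires $v_1\geq0$, which contradicts \eqref{eq:bound}. Hence $0<\lambda<1$ and $v_1=0$. This is \eqref{eq:match}, so $(h_\lambda,\nu_\lambda)\in W$.

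\emph{Step 5: the new sets.} The complement of $W$ is relatively open in the convex set $\R^{t-1}\times\Delta$, so its components are relatively open and path connected. Let $L_{t-1}$ be the union of $W$ and all components that contain a pair $(h,p)$ with $p$ a vertex. Let $H_{t-1}$ be the union of $W$ and all other components. Both sets are closed, they cover the space, and their intersection is $W$. Property (a) holds by construction, and (c) is Step 3. Property (b) holds on $W$ by Step 2 and on the rest of $L_{t-1}$ by Step 4. This completes the induction.
\end{proof}

We can now prove the main result of the paper.

\begin{thm}\label{thm:dom}
Under Assumption \ref{as} there is $S<\infty$, depending only on $C$, $\Theta$ and $T$, with the following property. For every weakly continuous family $(\nu_s)_{s\geq0}$ with $\nu_s\in\mathcal{E}_s$, there are $s\in[0,S]$ and a model in $\mathcal{P}$ under which
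\[
G\lst\nu_s .
\]
In particular, for every $Y$ with $\E[Y]=0$ and $\E[Y^2]\leq1$, there are $s\in[0,S]$ and a model under which $G\lst s(\Theta+Y)$.
\end{thm}

\begin{proof}
Let $S$ be an integer larger than the constant $C_0$ of Lemma \ref{lem:core} for $C'=C+1$, and fix an integer $k\geq1$. Given real numbers $y_1,\dots,y_T$, define recursively
\[
\sigma_t:=\sqrt{|\beta_t|^2+k^{-2}},\qquad \xi_t:=y_t\beta_t/\sigma_t,
\]
where $\beta_t$ is evaluated at $(\xi_1,\dots,\xi_{t-1})$. Then $\sigma_t$ and $\theta_t$ are continuous functions of $(y_1,\dots,y_{t-1})$. Since $|\xi_j|\leq|y_j|$, they satisfy the hypotheses of Lemma \ref{lem:core}. Also $\alpha_t\leq\theta_t\sigma_t$ and $\beta_t^\top\xi_t=\sigma_ty_t-y_t/(k^2\sigma_t)$, so
\begin{equation}\label{eq:G}
G\leq\sum_t\sigma_t(\theta_t+y_t)+\frac1k\sum_t|y_t| .
\end{equation}

For $j=0,\dots,kS$ choose a finitely supported distribution $p_j$ with mean $\Theta j/k$ and standard deviation exactly $j/k$, within $1/k$ of $\nu_{j/k}$ in the $1$-Wasserstein distance. To obtain it, take a random variable with distribution $\nu_{j/k}$ and replace it by its conditional expectation given a fine finite partition. Then supply the missing variance by adding an independent symmetric variable with values in $\{0,\pm K\}$, with $K$ large.

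Join $p_0=\delta_0,p_1,\dots,p_{kS}$ by segments in the simplex of distributions on the union of their supports. On the segment from $p_j$ to $p_{j+1}$ the mean is at least $\Theta j/k$, and by \eqref{eq:tv} the standard deviation is at most $(j+1+\Theta)/k$. Hence $w_\Theta\geq-\Theta(1+\Theta)/k$ along the whole path. Lemma \ref{lem:core} and \eqref{eq:G} now give random variables $y^k$, $\xi^k$, $X^k$ and an index $j_k$ such that the distribution of $X^k$ is a mixture of $p_{j_k}$ and $p_{j_k+1}$, and
\begin{equation}\label{eq:approx}
G(\xi^k)\leq X^k+\frac1k\Big(\Theta(1+\Theta)+\sum_t|y_t^k|\Big).
\end{equation}
In the filtration of the lemma, $\xi_t^k$ has conditional mean zero and conditional covariance $\beta_t\beta_t^\top/\sigma_t^2\preceq I$. By the tower property the distribution of $\xi^k$ is in $\mathcal{P}$.

The pairs $(\xi^k,X^k)$ are bounded in $L^2$. Along a subsequence they converge in distribution to some $(\xi,X)$, and $j_k/k\to s\in[0,S]$. By continuity of the family, $X$ has distribution $\nu_s$. The error term in \eqref{eq:approx} tends to zero in $L^1$ and $G$ is continuous, so $G(\xi)\leq X$ almost surely.

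It remains to check that the distribution of $\xi$ is in $\mathcal{P}$. The conditions \eqref{eq:P} say that $\E[f\xi_t]=0$ and $\E[f\,(v^\top\xi_t)^2]\leq|v|^2\E[f]$ for all $v\in\R^n$ and all bounded continuous functions $f\geq0$ of $(\xi_1,\dots,\xi_{t-1})$. The first passes to the limit by uniform integrability, and the second by Fatou's lemma.
\end{proof}

For $T=1$ the theorem is an immediate consequence of the projection property, with $s=|\beta_1|$. For $T>1$ the scale $s$ comes out of a fixed point argument and can depend on the shape. Since the conclusion is first-order dominance, it can be inserted into any monotone criterion.

\begin{cor}\label{cor:low}
Let Assumption \ref{as} hold with $\Theta>0$, and let $\rho$ be a homogeneous law invariant risk measure with $\kappa\geq\Theta$. If $\E[G]\geq g>0$ under every model, then
\[
\sup_{\mathcal{P}}\rho(-G)\geq g\left(\frac{\kappa}{\Theta}-1\right).
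\]
\end{cor}

\begin{proof}
Let $\eta>0$ and choose $Y$ with $\E[Y]=0$, $\E[Y^2]\leq1$ and $\rho(Y)\geq\kappa-\eta$. Theorem \ref{thm:dom} gives $s\leq S$ and a model with $G\lst s(\Theta-Y)$. Taking means shows that $s\geq g/\Theta$. Under this model
\[
\rho(-G)\geq s(\rho(Y)-\Theta)\geq(g/\Theta)(\kappa-\Theta)-S\eta .
\]
Let $\eta\to0$.
\end{proof}

Because $\alpha_t$ and $\beta_t$ may be nonlinear, this bound applies to markets with predictable returns, conditional heteroskedasticity, position limits or transaction costs, as long as Assumption \ref{as} holds.

We close the section by noting that the inequality in \eqref{eq:P} is only a convenience. Given a model with conditional covariances $\Gamma_t$, add $\eta^{-1/2}\iota_t(I-\Gamma_t)^{1/2}\zeta_t$ to $\xi_t$, where the $\iota_t$ are Bernoulli variables with parameter $\eta$ and the $\zeta_t$ are standard normal vectors, independent of each other and of $\xi$. The new process has conditional mean zero and conditional covariance exactly $I$, and it equals $\xi$ with probability at least $1-T\eta$. Its gain is bounded in $L^2$, so it converges to $G$ in $L^1$ as $\eta\to0$. Hence Corollary \ref{cor:low}, and Theorem \ref{thm:risk} below, also hold with exactly prescribed covariances whenever $\rho$ is lower semicontinuous along such sequences. This covers VaR, defined as the lower quantile, and every supremum of spectral risk measures with bounded spectra.

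\section{Robust Portfolio Optimization}

Consider a riskless asset, used as num\'eraire, and $n$ risky assets with excess returns $R_1,\dots,R_T$. For each $t$ let $M_t\subset\R^n$ be a nonempty compact convex set, and let $V_t$ be a nonempty compact convex set of positive definite matrices. The ambiguity set $\mathcal{Q}$ consists of all distributions of the returns under which, almost surely,
\[
\E[R_t\,|\,R_1,\dots,R_{t-1}]\in M_t,\qquad \mathbb{COV}[R_t\,|\,R_1,\dots,R_{t-1}]\preceq\Sigma\ \text{ for some }\Sigma\in V_t .
\]
Known moments correspond to singletons. A strategy specifies the amounts $u_t$ held in the risky assets in period $t$ as a function of $h=(R_1,\dots,R_{t-1})$. It is \emph{admissible} if each $u_t$ is continuous, is bounded in norm by a constant times $N(h)$, and takes values in a given closed convex cone $K_t$. For instance, $K_t=\R_+^n$ forbids short sales. The terminal gain is $G^u=\sum_tu_t^\top R_t$.

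Define constants $\theta_t\geq0$ and $\Theta\geq0$ by
\begin{equation}\label{eq:theta}
\theta_t^2:=\max_{b\in K_t}\ \min_{(\mu,\Sigma)\in M_t\times V_t}\big(2b^\top\mu-b^\top\Sigma b\big),\qquad 1+\Theta^2:=\prod_{t=1}^T(1+\theta_t^2),
\end{equation}
and assume that $\Theta>0$. With known moments and no constraints, $\theta_t^2=\mu_t^\top\Sigma_t^{-1}\mu_t$.

The objective in \eqref{eq:theta} is linear in $(\mu,\Sigma)$ and concave in $b$, and it tends to $-\infty$ uniformly as $|b|\to\infty$. It therefore has a saddle point $(b_t;\mu_t,\Sigma_t)$. Maximizing along rays of $K_t$ gives $b_t^\top\mu_t=b_t^\top\Sigma_tb_t=\theta_t^2$ and
\begin{equation}\label{eq:s1}
u^\top\mu_t\leq\theta_t\sqrt{u^\top\Sigma_tu}\qquad(u\in K_t).
\end{equation}
Varying $\mu$ and $\Sigma$ separately gives
\begin{equation}\label{eq:s2}
b_t^\top\mu\geq\theta_t^2\quad(\mu\in M_t),\qquad b_t^\top\Sigma b_t\leq\theta_t^2\quad(\Sigma\in V_t).
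\end{equation}
The substitution $R_t=\mu_t+\Sigma_t^{1/2}\xi_t$ maps $\mathcal{P}$ into $\mathcal{Q}$. By \eqref{eq:s1}, the gain of any admissible strategy then satisfies Assumption \ref{as} with $\alpha_t=u_t^\top\mu_t$ and $\beta_t=\Sigma_t^{1/2}u_t$. So the results of Section 2 apply to every admissible strategy.

For the opposite bound we use the \emph{target strategy} with target $\gamma\geq0$,
\begin{equation}\label{eq:target}
u_t=\frac{(\gamma-G_{t-1})^+}{1+\theta_t^2}\,b_t,\qquad G_{t-1}=\sum_{j<t}u_j^\top R_j ,
\end{equation}
which is admissible.

\begin{lem}\label{lem:target}
Let $s\geq0$ and $\gamma=s(1+\Theta^2)/\Theta$. Under every distribution in $\mathcal{Q}$, the gain of the target strategy satisfies $\nu\lst G^u$ for some $\nu\in\mathcal{E}_s$.
\end{lem}

\begin{proof}
Put $D_t=\gamma-G_t$, $c=1+\Theta^2$ and $\psi_q(d)=((d-q)^+)^2-q^2$ for $q\in\R$. Fix $t$, write $k=1+\theta_t^2$, and condition on a history with $D_{t-1}=d$. We claim that
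\begin{equation}\label{eq:step}
\E[D_t]\leq d/k,\qquad\E[\psi_q(D_t)]\leq\psi_q(d)/k .
\end{equation}
If $d<0$, then $D_t=d$ and $\psi_q(d)\leq0$, so both inequalities hold. If $d\geq0$, then by \eqref{eq:s2} $D_t$ has mean at most $d/k$ and variance at most $d^2(k-1)/k^2$. Every random variable $Z$ satisfies $\E[(Z^+)^2]\leq((\E[Z])^+)^2+\Var(Z)$, and so
\[
\E[\psi_q(D_t)]\leq((d/k-q)^+)^2+d^2(k-1)/k^2-q^2 .
\]
For $d\geq q$, dropping the positive part bounds this by $(d^2-2qd)/k=\psi_q(d)/k$. For $0\leq d<q$ it is at most $q^2(k-1)/k-q^2=\psi_q(d)/k$. This proves \eqref{eq:step}.

Iterating gives $\E[D_T]\leq\gamma/c$ and $\E[\psi_q(D_T)]\leq\psi_q(\gamma)/c$. For $q\leq\gamma$ and $D'=\max(D_T,q)$ the second inequality reads
\begin{equation}\label{eq:second}
\E[D'^2]\leq\gamma^2/c+2q\,(\E[D']-\gamma/c).
\end{equation}
If $\E[D_T]<\gamma/c$, choose $q\leq\gamma/c$ so that $\E[D']=\gamma/c$. If $\E[D_T]=\gamma/c$, the last term of \eqref{eq:second} is nonpositive for $q\leq0$, and we let $q\to-\infty$ and take $D'=D_T$. In both cases $D'\geq D_T$, $\E[D']=\gamma/c$ and $\E[D'^2]\leq\gamma^2/c$. Therefore $\gamma-D'\leq G^u$, and $\gamma-D'$ has mean $\gamma\Theta^2/c=\Theta s$ and variance at most $\gamma^2\Theta^2/c^2=s^2$.
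\end{proof}

Given $g>0$, the robust dynamic mean-risk problem is
\begin{equation}\label{eq:problem}
\inf_{u\ \text{admissible}}\ \sup_{\mathcal{Q}}\ \rho(-G^u)\qquad\text{subject to}\qquad\inf_{\mathcal{Q}}\E[G^u]\geq g .
\end{equation}

\begin{thm}\label{thm:risk}
Let $\rho$ be a homogeneous law invariant risk measure with coefficient $\kappa$. If $\kappa\geq\Theta$, the value of \eqref{eq:problem} is
\[
g\left(\frac{\kappa}{\sqrt{\prod_{t=1}^T(1+\theta_t^2)-1}}-1\right),
\]
and the target strategy with $\gamma=g(1+\Theta^{-2})$, which does not depend on $\rho$, is optimal. If $\kappa<\Theta$, the value is $-\infty$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:target}, the target strategy with parameter $s>0$ satisfies $\E[G^u]\geq\Theta s$ and $\rho(-G^u)\leq s(\kappa-\Theta)$ throughout $\mathcal{Q}$. If $\kappa<\Theta$, let $s\to\infty$. If $\kappa\geq\Theta$, take $s=g/\Theta$; Corollary \ref{cor:low} shows that no feasible strategy does better.
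\end{proof}

The correspondence of \cite{Li} thus extends both to dynamic trading and to nonconvex risk measures.

\begin{cor}
Let $\kappa>0$ and $\epsilon'=1/(1+\kappa^2)$. Problem \eqref{eq:problem} has the same value for $\rho$, for $(1-\epsilon')$-VaR and for $(1-\epsilon')$-CVaR. This value is finite if and only if $\prod_t(1+\theta_t^2)\leq1/\epsilon'$, and in that case the three problems have a common optimal strategy.
\end{cor}

In particular, although VaR ignores the size of the losses beyond its quantile, no admissible strategy can profit from this in the worst case. The corollary also gives a critical horizon. If $\tau$ years are divided into $T$ periods with $\theta_t^2=\theta^2\tau/T$, then the value is finite at every trading frequency exactly when $\theta^2\tau\leq\ln(1/\epsilon')$.

So far we have used Theorem \ref{thm:dom} with a fixed shape. Letting the shape vary with the scale covers criteria that are not homogeneous.

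\begin{thm}\label{thm:util}
Let $U$ be a function of the distribution of a square integrable gain, with values in $[-\infty,\infty]$. Suppose that

1) $U$ is nondecreasing with respect to $\lst$;

2) $U(\lambda\nu+(1-\lambda)\nu')\leq\max\{U(\nu),U(\nu')\}$ for all mixtures of distributions;

3) $s\mapsto U(sX)$ is upper semicontinuous on $[0,\infty)$ for every $X\in L^2$.\\
Then
\begin{equation}\label{eq:util}
\sup_{u\ \mathrm{admissible}}\ \inf_{\mathcal{Q}}\ U(G^u)=\sup_{s\geq0}\ \inf_{\nu\in\mathcal{E}_s}U(\nu).
\end{equation}
If $s$ attains the supremum on the right, the target strategy with $\gamma=s(1+\Theta^2)/\Theta$ is optimal.
\end{thm}

\begin{proof}
By Lemma \ref{lem:target}, the target strategy with parameter $s$ guarantees $\inf_{\mathcal{E}_s}U$. For the reverse inequality let $z$ be any real number larger than the right side of \eqref{eq:util}. The sets $\{s\geq0\;|\;U(sX)<z\}$, where the distribution of $X$ ranges over $\mathcal{E}_1$, are relatively open by 3) and cover $[0,\infty)$. Take a locally finite partition of unity $(\chi_i)$ subordinate to this cover, with corresponding variables $X_i$. Let $\nu_s$ be the mixture of the distributions of the $sX_i$ with weights $\chi_i(s)$. This family is weakly continuous, $\nu_s\in\mathcal{E}_s$, and $U(\nu_s)<z$ by 2). By Theorem \ref{thm:dom} and 1), every admissible strategy has $U(G^u)<z$ under some distribution in $\mathcal{Q}$.
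\end{proof}

The hypotheses hold for $U(X)=\E[v(X)]$ whenever $v$ is nondecreasing, right continuous and bounded above by a quadratic; condition 3) is then Fatou's lemma. This includes S-shaped utilities and the probability of reaching a goal. The right side of \eqref{eq:util} is a classical univariate moment problem followed by a search over one number, however many assets and periods there are.

In one period, with no cone constraint and known moments, \eqref{eq:util} needs only the projection property, and continuity of strategies is not an issue. One may therefore suspect that our extra hypotheses come from the method. The last result shows that they cannot simply be dropped.

\begin{prop}
Let $T=2$, $n=1$, $K_t=\R$, $M_t=\{1/2\}$ and $V_t=\{1\}$, so that $\Theta=3/4$.

1) If discontinuous strategies are allowed, Theorems \ref{thm:dom} and \ref{thm:risk} fail.

2) There is a nondecreasing $U$ for which \eqref{eq:util} fails.
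\end{prop}

\begin{proof}
For small $\delta>0$ and a Borel function $f:\R\to[-1,1]$ put
\[
u_1=\tfrac25,\qquad d=1-u_1R_1,\qquad u_2=\tfrac25d+\delta f(d),\qquad D=1-G^u .
\]
Under any distribution in $\mathcal{Q}$ there are a number $\ell_0\geq0$ and a function $\ell(d)\geq0$, accounting for unused variance, such that
\begin{equation}\label{eq:mom}
\E[d]=\tfrac45,\quad\E[d^2]=\tfrac45-\ell_0,\quad\E[D|d]=\tfrac45d-\tfrac\delta2f,\quad\E[D^2|d]=\tfrac45d^2+\tfrac54\delta^2f^2-\ell .
\end{equation}
Let $Y$ have mean zero, variance one and two values, both below $4/3$. Its lower value is then below $-\Theta$. Suppose that
\begin{equation}\label{eq:supp}
G^u\lst\delta^2+s(\Theta+Y)\quad\text{for some }s\geq0\text{ and some distribution in }\mathcal{Q}.
\end{equation}
We first derive consequences of \eqref{eq:supp}. The implied constants depend only on $Y$.

Couple the variables so that $Z:=1-\delta^2-s(\Theta+Y)\leq D$. The function $s\mapsto\E[((1-s(\Theta+Y))^+)^2]$ is strongly convex on $[0,\infty)$, with minimum $16/25$ at $s^*=12/25$. Since $\E[(Z^+)^2]\leq\E[D^2]\leq16/25+O(\delta^2)$, we get $s=s^*+O(\delta)$. So the two values $z_1,z_2$ of $Z$ are within $O(\delta)$ of the values $z_1^*,z_2^*$ of the positive variable $Z^*=(16-12Y)/25$, and $\E[Z^2]\geq16/25-O(\delta^2)$. Expanding $D^2=Z^2+2Z(D-Z)+(D-Z)^2$ and using \eqref{eq:mom}, we find that
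\[
\E[D-Z],\quad\E[(D-Z)^2],\quad\ell_0,\quad\E[\ell]\quad\text{are all }O(\delta^2).
\]
The first of these bounds gives
\begin{equation}\label{eq:scale}
\E[Z]=\tfrac{16}{25}-\tfrac\delta2\E[f]+O(\delta^2),\qquad\text{that is,}\qquad s-s^*=\tfrac{2\delta}3\E[f]+O(\delta^2).
\end{equation}
The first two give $\E|(D-z_1)(D-z_2)|=O(\delta^2)$. Conditioning on $d$ and using \eqref{eq:mom},
\begin{equation}\label{eq:root}
\E\big|d^2-(z_1+z_2)d+\tfrac54z_1z_2+\tfrac58\delta(z_1+z_2)f\big|=O(\delta^2).
\end{equation}
Let $e_Y(x)=x^2-(z_1^*+z_2^*)x+\frac54z_1^*z_2^*$. Since $(Z^*-z_1^*)(Z^*-z_2^*)=0$ and $\E[Z^*]=\E[Z^{*2}]=16/25$, we have $e_Y(4/5)=-4/25$ and
\begin{equation}\label{eq:zero}
\E[e_Y(d)]=-\ell_0=O(\delta^2).
\end{equation}
Thus $e_Y$ has roots $d_-<4/5<d_+$. By \eqref{eq:root}, $\E|e_Y(d)|=O(\delta)$, so the expected distance from $d$ to $\{d_-,d_+\}$ is $O(\delta)$. As $\E[d]=4/5$, the probability of the event $A=\{d\geq4/5\}$ tends to a limit in $(0,1)$ when $\delta\to0$.

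\emph{Proof of 1).} Take $Y=\pm1$. Let $f=0$ below $4/5$, $f=-1$ on $[4/5,d_+)$ and $f=1$ on $[d_+,\infty)$. Suppose that \eqref{eq:supp} holds along a sequence $\delta\to0$. Here $z_1+z_2=2\E[Z]$, so \eqref{eq:scale} and \eqref{eq:root} give bounded numbers $a_\delta$ with
\[
\E\big|e_Y(d)/\delta+a_\delta+\E[f]\,d+\tfrac45f\big|=O(\delta).
\]
Pass to a subsequence with $a_\delta\to a$ and $\E[f]\to\varphi$, and put $r=-a-\varphi d_+$. Up to errors that vanish in $L^1$,
\[
e_Y(d)/\delta+\tfrac45f=r\ \text{ on }A,\qquad e_Y(d)/\delta=r+\varphi(d_+-d_-)\ \text{ off }A .
\]
On $A$ the quantity $e_Y(d)/\delta+\frac45f$ has the sign of $f$ and modulus at least $4/5$. Hence $|r|\geq4/5$, the probability that $A$ occurs with $f\neq\operatorname{sign}r$ tends to zero, and $\varphi$ has the sign of $r$. After multiplication by $\operatorname{sign}r$, the limit of $e_Y(d)/\delta$ is therefore nonnegative on $A$ and at least $4/5$ off $A$. This contradicts \eqref{eq:zero}. So \eqref{eq:supp} is impossible for small $\delta$, and the conclusion of Theorem \ref{thm:dom} fails.

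Now let $\rho(X)=\sup\{q+\Theta s\;|\;s\geq0,\ q+sY\lst X\}$, which is a homogeneous law invariant risk measure. If $\E[X]=0$, $\E[X^2]\leq1$ and $q+sY\lst X$, then $q\leq0$, and $q+s\leq1$ by Cantelli's inequality. Thus $q+\Theta s\leq\Theta$, and $X=Y$ shows that $\kappa=\Theta$. Theorem \ref{thm:risk} gives the value $0$. But our strategy has $\E[G^u]\geq9/25-\delta/2$ throughout $\mathcal{Q}$, and $\rho(-G^u)\leq-\delta^2$ because \eqref{eq:supp} is impossible and $Y$ is symmetric.

\emph{Proof of 2).} Take $Y=\pm1$, and let $Y'$ have mean zero and values $-2$ and $1/2$. The polynomials $e_Y$ and $e_{Y'}$ differ by a nonzero multiple of $x-4/5$, so they have no common root. Choose $f$ continuous, equal to $1$ at the roots of $e_Y$ and to $-1$ at the roots of $e_{Y'}$. The strategy is then admissible. For small $\delta$, \eqref{eq:scale} shows that $G^u\lst s(\Theta+Y)$ forces $s>s^*$, while $G^u\lst s(\Theta+Y')$ forces $s<s^*$. Let $U(X)=0$ if $X\lst s(\Theta+Y)$ for some $s\in[0,s^*]$ or $X\lst s(\Theta+Y')$ for some $s\geq s^*$, and let $U(X)=1$ otherwise. The right side of \eqref{eq:util} is $0$, and the left side is $1$.
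\end{proof}

\section{Concluding Remarks}

When only conditional means and covariances are specified, continuous dynamic trading cannot protect an investor from any distributional shape: some compatible model holds her gain below a mean-variance efficient payoff of that shape. As a result the one-period closed form for worst-case risk measures extends to any number of periods without convexity, with the Sharpe ratios compounding as $\prod_t(1+\theta_t^2)$, and the same target strategies solve the robust problem for nonconcave utilities.

The dominance theorem holds for general nonlinear gains, but we have shown that it is tight only for markets with a riskless asset, cone constraints and deterministic moment sets. Exact values under position limits or with a stochastic Sharpe ratio are not determined here. Neither is the value when the adversary is restricted to independent returns, since the models constructed in Lemma \ref{lem:core} are serially dependent.

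\end{document}
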